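\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Kt}{\ensuremath{\mathbf{K}_t}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\last}{\mathrm{end}}
\newcommand{\ball}[2]{N_{#1}(#2)}
\newcommand{\eop}{\hspace*{\fill}$\triangleleft$}

\begin{document}
\mainmatter
\title{A Lindstr\"om theorem for symbolic model checking on rational Kripke models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Lindstr\"om theorem for rational Kripke models}
\institute{}
\maketitle

\begin{abstract}
Bekker and Goranko showed that the formulae of the basic tense logic \Kt{} define regular sets in rational Kripke models. We prove a converse. Call a rational model \emph{finitary} if its connected components are finite, or if it is automatic and locally finite. Let $Q$ be any property of states, in a finite signature, that is invariant under isomorphisms and disjoint unions. Then $Q$ has a regular extension in every finitary rational model if and only if a single formula of \Kt{} defines $Q$ in all of them. The same holds when regularity is replaced by the decidability of three basic model checking tests, one of which uses an auxiliary rational relation. We do not assume that $Q$ is definable in any logic, or invariant under bisimulations. We also show that every finite connected model is a component of a rational model whose regular automorphism-invariant sets are exactly its \Kt-definable sets. The results are applied to counting modalities, hybrid logics and the $\mu$-calculus.
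\end{abstract}

\section{Introduction}\label{sec:intro}

Automata-based verification of infinite state systems represents states by words, sets of states by finite automata, and transitions by transducers \cite{BJNT,Kesten}. How much can be verified in this way depends on the transducers. Synchronous ones present the automatic structures, where all first-order definable sets are regular \cite{KN,BlG}. Asynchronous ones present the larger class of rational graphs, where first-order queries as simple as reflexivity or the existence of a loop are undecidable \cite{Johnson,Morvan}, and where a single graph can have an undecidable first-order theory \cite{Thomas}.

Bekker and Goranko \cite{BG} introduced \emph{rational Kripke models} and showed that the basic tense logic \Kt{} can be model checked symbolically in them. They were guided by the requirements of Kesten et al.\ \cite{Kesten} on an assertional language: it should express the property and the initial states, support boolean operations and an equivalence test, and allow predecessors to be computed. They observed that basic modal logic is the least natural language of this kind, and went on to examine extensions of \Kt{} one at a time. Nominals and the difference modality can be added, binders and reachability cannot, and the case of counting modalities was left open. (Their conjecture of non-elementary complexity was taken up by To \cite{To}.)

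In this paper we address the question behind those case studies: \emph{which properties can be model checked symbolically on rational models at all?} By a \emph{state property} we mean any property of pointed Kripke models, in a finite signature, that depends only on the isomorphism type of the connected component of the point. A rational model is \emph{finitary} if all its components are finite, or if it is automatic and locally finite. This covers the finite models, the length-preserving systems of regular model checking, and the configuration graphs of pushdown automata, Petri nets and Turing machines. Our main result, Theorem~\ref{thm:main}, states that the following are equivalent for every state property $Q$:
\begin{enumerate}
\item one formula of \Kt{} defines $Q$ in all finitary rational models;
\item the extension of $Q$ is regular in every finitary rational model;
\item for every finitary rational model and every rational relation $J$ on its states, it is decidable, given a regular valuation of a fresh variable $s$, which of $s\wedge Q$, $s\wedge\neg Q$ and $s\wedge\neg(Q\leftrightarrow\dia{J}Q)$ are satisfiable in the model.
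\end{enumerate}
Thus, for state properties of finitary models, the basic language is also the largest possible one. The third condition does not say how the extension of $Q$ is represented, so the limitation cannot be overcome by using something richer than finite automata to represent it.

The result is derived from Theorem~\ref{thm:fixed}, which does not require invariance under disjoint unions. We construct rational models $\W_1,\W_2,\ldots$, containing between them all finite connected models as components, in each of which a set invariant under automorphisms is regular only if it is \Kt-definable. This applies to the parameter-free formulae of every logic whose semantics respects isomorphisms.

Theorem~\ref{thm:main} is a maximality theorem in the manner of Lindstr\"om \cite{Lindstrom}. The modal Lindstr\"om theorems of de Rijke \cite{deRijke} and van Benthem \cite{vB} (see also \cite{BCV}) assume bisimulation invariance, together with finite depth or compactness. The characterizations over finite models by Rosen \cite{Rosen} and Otto \cite{Otto04} assume bisimulation invariance and first-order definability. Here both finite depth and bisimulation invariance are conclusions. Our use of coverings and of multiplied edges is modelled on the upgrading arguments of \cite{Otto04}; the difficulty is that only a very special kind of covering is initially known to preserve the property. The closest earlier questions about regularity concern automatic structures. There the unary generalized quantifiers that preserve regularity have been classified (see \cite{Rubin}), and the relations that are regular in every presentation have been studied \cite{KRS}. B\'ar\'any \cite{Barany} showed that the latter need not be definable in first-order logic with counting.

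The plan is as follows. Section~\ref{sec:prel} fixes terminology, and Section~\ref{sec:models} constructs the models $\W_m$. Their invariant sets are analyzed in Section~\ref{sec:invariant}, and the main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:ext} applies it to extensions of \Kt, and in particular answers the question of \cite{BG} on counting modalities.

\section{Preliminaries}\label{sec:prel}

\subsection{Tense logic and state properties}

Fix finitely many propositional variables and finitely many binary relation symbols. The logic \Kt{} has the boolean connectives and the modalities $\dia{R}$ and $\dia{R^{-1}}$ for each relation symbol $R$. Its fragment without converse modalities is $\mathbf{K}$. We call $R$ and $R^{-1}$ \emph{directions}, and say that $y$ is a neighbor of $x$ in direction $D$ if $xDy$.

The \textbf{$n$-type} of a state is defined by induction: $\tp_0(x)$ is the set of variables true at $x$, and $\tp_{n+1}(x)$ consists of $\tp_0(x)$ and the set of pairs $(D,\tp_n(y))$ with $xDy$. We use the following standard facts \cite{GO}. There are finitely many $n$-types, each is defined by a formula of \Kt, and the $n$-type determines the lower types and the truth of all formulae of modal rank at most $n$.

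An \emph{edge} of a model is a triple $(R,x,y)$ with $xRy$. Distances and components refer to the \emph{underlying graph}, the simple undirected graph joining distinct states that are related by some edge. A model is \emph{locally finite} if every state has finitely many neighbors. The submodel induced on the states at distance at most $r$ from $a$ is denoted $\ball{r}{\M,a}$.

\begin{definition}
A \textbf{state property} $Q$ assigns to every pointed model a truth value $Q(\M,a)$ that depends only on the isomorphism type of the component of $a$, with $a$ distinguished. Its extension in $\M$ is denoted $\sem{Q}_\M$. It has \textbf{finite radius} if there is an $r$ such that $Q(\M,a)=Q(\ball{r}{\M,a},a)$ for all $\M$ and $a$.
\end{definition}

\subsection{Rational relations and rational Kripke models}

A relation on words is \emph{rational} if it is recognized by a finite transducer, and \emph{automatic} if it is recognized by a synchronous one. Rational relations are effectively closed under union, component-wise concatenation and star, composition, inverse, and restriction to regular sets \cite{Berstel}. If $J$ is rational and $X$ is regular, then $\dia{J}X=\{u\mid \exists v\in X\,(uJv)\}$ is effectively regular (\emph{ibid}). We identify partial functions with their graphs.

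\begin{definition}
A Kripke model is \textbf{rational} if its set of states and the values of its variables are regular languages, and its relations are rational. It is \textbf{automatic} if, moreover, its relations are automatic. A rational model is \textbf{finitary} if all its components are finite, or if it is automatic and locally finite.
\end{definition}

The closure properties above yield the starting point of this paper.

\begin{proposition}[\cite{BG}]\label{prop:BG}
The extension of a formula of \Kt{} in a rational Kripke model is an effectively computable regular language.
\end{proposition}

The next definition isolates what we shall need from a model checking procedure.

\begin{definition}\label{def:test}
Let $X$ be a subset of the set $S$ of states of a rational model. We call $X$ \textbf{testable} if, for every rational relation $J\subseteq S\times S$, the following problems are decidable, the input being an automaton for a set $P\subseteq S$:
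\begin{description}
\item[\rm(T1)] Does $P$ meet $X$?
\item[\rm(T2)] Does $P$ meet $S\setminus X$?
\item[\rm(T3)] Does $P$ meet the symmetric difference of $X$ and $\dia{J}X$?
\end{description}
\end{definition}

These are the three satisfiability checks of the introduction. The algorithms may depend in any way on the model, on $X$ and on $J$. Every regular set is testable.

\section{A family of rational Kripke models}\label{sec:models}

\subsection{Clocks and keys}

We first construct two rational partial injections. The first will be used to cut a model off at an unpredictable depth. The second will be used to conceal whether an edge stays in a model or leads to another copy of it. Fix a recursively enumerable undecidable set $H\subseteq\mathbb{N}$.

\begin{lemma}\label{lem:clock}
There are an alphabet $\Gamma$, a rational partial injection $h$ on $\Gamma^*$, a word $c\in\Gamma^*$, and computable sequences of words $c_n\in\Gamma^*$ and of regular sets $E_n\subseteq\Gamma^*$, such that:
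\begin{enumerate}
\item $|h(x)|=|x|+2$ whenever $h(x)$ is defined;
\item $n\in H$ iff $h^t(c_n)$ is undefined for some $t\geq 0$;
\item $n\in H$ iff $h^t(c)$ is defined and belongs to $E_n$ for some $t\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic Turing machine with a one-way infinite tape and states $\mathsf{q}_0,\mathsf{q}_1,\mathsf{q}_2$ behaving as follows. Started in $\mathsf{q}_0$ on $1^n$, it halts iff $n\in H$. Started in $\mathsf{q}_1$ on the blank tape, it enumerates $H$, entering $\mathsf{q}_2$ only to announce a member $n$, with the head at the beginning of a block $1^n0$.

As in Bennett's reversible simulation \cite{Bennett}, we record the instructions used. Consider the words $\alpha\mathsf{q}\beta\eta$, where $\alpha\mathsf{q}\beta$ is a configuration with the head on the first letter of $\beta$, and $\eta$ is any word of instructions. If an instruction $\delta$ is applicable, let $h$ perform it, append a blank $\square$ to the tape, and append $\delta$ to $\eta$. On all other words $h$ is undefined. This function is rational. It is injective because the last letter of $h(x)$ tells how to undo the step. Put $c_n=\mathsf{q}_01^n\square$, $c=\mathsf{q}_1\square$ and $E_n=\Gamma^*\mathsf{q}_21^n0\Gamma^*$. \eop
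\end{proof}

For $n\in H$, let $t_n$ be the largest $t$ for which $h^t(c_n)$ is defined.

\begin{definition}
A \textbf{key} is a word
\[k=x_1\#\cdots\#x_p\,\$\,y_1\#\cdots\#y_q,\]
where $p,q\geq1$, all $x_i$ and $y_j$ are in $\Gamma^*$, and $\#,\$\notin\Gamma$. Its \textbf{peak} is $x_p$. We put
\[g(k)=c\,\#h(x_1)\cdots\#h(x_{p-1})\,\$\,x_p\,\#h^{-1}(y_1)\cdots\#h^{-1}(y_{q-1}),\]
provided that $y_q=c$ and all the displayed values are defined. A key is \textbf{fixed} if $g(k)=k$.
\end{definition}

For instance, $c\$c$ is fixed. Recognizing a computation by comparing it with its own shift is familiar from the Post Correspondence Problem. The second half of a key runs the computation backwards, which makes the shift injective.

\begin{lemma}\label{lem:key}
The map $g$ is a rational partial injection on keys. Each component of its graph is either a single fixed key or a finite directed path. Moreover, $n\in H$ iff some fixed key has its peak in $E_n$.
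\end{lemma}

\begin{proof}
With $\id$ the identity on $\Gamma^*$, the graph of $g$ is
\[(\epsilon,c)\,\bigl((\epsilon,\#)\,h\,(\#,\epsilon)\bigr)^*\,(\epsilon,\$)\,\id\,(\$,\epsilon)\,
\bigl((\epsilon,\#)\,h^{-1}\,(\#,\epsilon)\bigr)^*\,(c,\epsilon).\]
The map preserves $p$ and $q$, and every entry of $k$ can be recovered from $g(k)$. So $g$ is a rational partial injection.

The first of the $p+q$ entries of $g(k)$ is $c$, and each further entry depends only on the preceding entry of $k$. Hence $g^{p+q}$ takes at most one value on the keys with given $p$ and $q$. If $g^{p+q+1}(k)$ is defined, then $g^{p+q}(g(k))=g^{p+q}(k)$, and $k$ is fixed by injectivity. The components of a partial injection are cycles and finite or infinite paths. We have just seen that a component other than a fixed key contains no directed walk of length $p+q+1$, so it is a finite path.

In a fixed key we have $x_1=c$ and $x_{i+1}=h(x_i)$, so the peak is $h^{p-1}(c)$. Conversely, whenever $h^t(c)$ is defined, the key
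\[c\#h(c)\#\cdots\#h^t(c)\,\$\,h^t(c)\#\cdots\#h(c)\#c\]
is fixed. The last claim now follows from Lemma~\ref{lem:clock}. \eop
\end{proof}

\subsection{Coding finite models}

A \emph{block} of a graph is a maximal connected subgraph with no cut vertex of its own. For $m\geq1$, let $\C_m$ be the class of finite models whose underlying graphs have blocks of at most $m+1$ states. Thus $\C_1$ consists of the finite forests, and every finite model belongs to some $\C_m$. We keep $m$ fixed until the end of Section~\ref{sec:invariant}.

\begin{definition}
A \textbf{label} consists of a valuation of the variables on $\{1,\ldots,m\}$, an \textbf{anchor} in $\{1,\ldots,m\}$, a set of \textbf{ordinary} edges, and at most one \textbf{special} edge. Edges here are triples $(R,i,j)$ with $0\leq i,j\leq m$ and $(i,j)\neq(0,0)$. The special edge may also occur as an ordinary one.

A \textbf{scheme} is a finite forest $F$ of rooted trees whose nodes carry labels, at most one node having a special edge. It presents the model $A(F)$ with states $(\nu,i)$, for $\nu$ a node and $1\leq i\leq m$. The label of $\nu$ specifies the valuation of these states and contributes all its edges, with $i\geq1$ read as $(\nu,i)$, and with $0$ read as $(\mu,b)$, where $\mu$ is the parent of $\nu$ and $b$ is the anchor in the label of $\nu$. At a root, the edges involving $0$ are ignored.
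\end{definition}

There are finitely many labels. If a scheme $T$ is a tree, then $T|t$ denotes its restriction to the nodes of depth at most $t$.

\begin{lemma}\label{lem:scheme}
Every $A(F)$ belongs to $\C_m$. Conversely, let $A\in\C_m$ be connected and let $a$ be a state of $A$. There is a tree scheme $T$ without special edge such that $A(T)$ consists of $A$ and some states with no edges, $a$ lies over the root, and each state of $A$ lying over a node of depth $t$ is within distance $mt$ of $a$.
\end{lemma}

\begin{proof}
The edges contributed by the subtree at $\nu$ share at most one state with the remaining edges, namely the state denoted by $0$ in the label of $\nu$. So the edges of a simple cycle, and hence those of a block, are all contributed by one node. They involve at most $m+1$ states.

For the converse, put $a$ over the root. For each block $B$ with at least two states, let $b$ be its state nearest to $a$. Create a node carrying the states of $B\setminus\{b\}$, make it a child of the node carrying $b$, and let its anchor point to $b$. List in its label the edges between distinct states of $B$. List each loop at the node carrying its state, and leave unused positions without edges. The distance bound holds because blocks have diameter at most $m$. \eop
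\end{proof}

We now code a node of a scheme by listing the whole scheme, with depths measured relative to that node.

\begin{definition}
A \textbf{code} is a sequence $(\lambda_1,d_1)\cdots(\lambda_l,d_l)$ of labels and integers, in which exactly one entry is marked, the marked entry has integer $0$, and at most one entry has a special edge. It is written as a word, with an integer $d\geq0$ spelled $+^d$ and its negative spelled $-^d$.

The scheme of the code has the entries as nodes. Entry $i$ is the parent of entry $j$ if $i<j$, $d_j=d_i+1$, and all entries strictly between them have integers at least $d_j$. We write $w\searrow w'$ if $w'$ is obtained from $w$ by moving the mark to a child of the marked entry and subtracting $1$ from every integer.
\end{definition}

The parent of $j$, if there is one, is the nearest earlier entry with a smaller integer. So every code does describe a forest, and no balancing condition has to be checked. Every scheme is obtained by listing its nodes in preorder with their depths. The codes that differ from a given one only by the position of the mark and a common shift of the integers correspond bijectively to the nodes of its scheme, and $\searrow$ is the child relation on them.

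\begin{example}
Let a root have two children, the first of which has one child. In preorder the depths are $0,1,2,1$. Underlining the marked label, the move from the root to its first child is
\[\underline{\lambda_1}\;\lambda_2{+}\;\lambda_3{+}{+}\;\lambda_4{+}
\quad\searrow\quad
\lambda_1{-}\;\underline{\lambda_2}\;\lambda_3{+}\;\lambda_4 .\]
\end{example}

The codes form a regular language, and $\searrow$ is rational. Indeed, a transducer decrements an integer by deleting a $+$ if there is one and inserting a $-$ otherwise. After the old mark, it passes over some entries with positive integers and then marks an entry with integer $1$.

\subsection{The model $\W_m$}

\begin{definition}
The states of $\W_m$ are the triples $(w,i,z)$, written as words $wiz$ over disjoint alphabets, where $w$ is a code, $1\leq i\leq m$, and $z$ is either a word of $\Gamma^*$ or a key. The valuation at $(w,i,z)$ is that of $i$ in the marked label of $w$.

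Let $w'$ be a code whose marked label has anchor $b$. Each edge $(R,i,j)$ of that label gives the following $R$-edges of $\W_m$, whenever $f(z)$ is defined:
\begin{enumerate}
\item from $(w',i,z)$ to $(w',j,f(z))$, if $i,j\geq1$;
\item from $(w,b,z)$ to $(w',j,f(z))$, if $i=0$ and $w\searrow w'$;
\item from $(w',i,z)$ to $(w,b,f(z))$, if $j=0$ and $w\searrow w'$.
\end{enumerate}
For $z\in\Gamma^*$, the function $f$ is $\id$, $h$ and $h^{-1}$ in the respective cases. For a key $z$, it is the identity if the edge is ordinary, and $g$ if the edge is special.
\end{definition}

Each relation of $\W_m$ is a finite union of concatenations of rational relations, so $\W_m$ is a rational Kripke model. To describe its components we need one more construction.

\begin{definition}
Let $B$ be a finite model, $e=(R,x,y)$ with $x,y$ states of $B$, and $l,l'\geq0$. The \textbf{chain} $B[e;l,l']$ consists of disjoint copies $B\times\{n\}$, for $-l\leq n\leq l'$, together with an $R$-edge from $(x,n)$ to $(y,n+1)$ for each $-l\leq n<l'$.
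\end{definition}

The added edges are bridges, so $\C_m$ is closed under forming chains.

\begin{lemma}\label{lem:comp}
Let $w$ be the code of a node $\nu$ of a scheme $F$, and let $a=(\nu,i)$. The pointed component of $(w,i,z)$ in $\W_m$ is isomorphic to that of:
\begin{enumerate}
\item $a$ in $A(F)$, if $z$ is a fixed key, or if $z$ is a key and $A(F)$ has no special edge;
\item $(a,0)$ in $B[e;l,l']$, if $A(F)$ has the special edge $e$ and $z$ is a non-fixed key with path $g^{-l}(z),\ldots,g^{l'}(z)$; here $B$ is $A(F)$ with only its ordinary edges;
\item $a$ in $A(T')$ for some subtree $T'$ of $F$ containing $\nu$, if $z\in\Gamma^*$.
\end{enumerate}
If $\nu$ is the root of a tree $T$ of $F$ and $z=c_n$, then one can take $T'=T$ for $n\notin H$, and $T'=T|t_n$ for $n\in H$. Consequently, the components of $\W_m$ are, up to isomorphism, exactly the connected models in $\C_m$.
\end{lemma}

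\begin{proof}
Ordinary edges leave a key unchanged and the special edge applies $g$ to it. With Lemma~\ref{lem:key}, this gives the first two cases.

For the third, form a graph on the pairs $(\mu,x)$, with $\mu$ a node of $F$ and $x\in\Gamma^*$, by joining $(\mu,x)$ to $(\mu',h(x))$ for every child $\mu'$ of $\mu$. Since $h$ is a partial injection, distinct neighbors of a pair lie over distinct nodes. So paths without backtracking project to paths without backtracking in the forest $F$, and the component of $(\nu,z)$ projects isomorphically onto a subtree $T'$. The states over this component form a copy of $A(T')$ that no edge leaves or enters. If $\nu$ is a root and $z=c_n$, a descendant at depth $t$ belongs to $T'$ precisely when $h^t(c_n)$ is defined.

The last assertion follows from Lemma~\ref{lem:scheme}, using the fixed key $c\$c$ to obtain every connected model of $\C_m$. \eop
\end{proof}

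\section{Invariant sets of states}\label{sec:invariant}

Let $X$ be a set of states of $\W_m$ that is invariant under automorphisms. An isomorphism between two components extends to an automorphism of $\W_m$. Hence membership in $X$ depends only on the isomorphism type of the pointed component. By Lemma~\ref{lem:comp}, $X$ therefore determines a state property $Q$ of the models in $\C_m$. In this section $Q$ always denotes that property.

\subsection{Two consequences of testability}

\begin{lemma}\label{lem:local}
If {\rm(T3)} is decidable for $X$ and every rational $J$, then there is an $r$ such that
\[Q(A,a)=Q(\ball{r}{A,a},a)\quad\text{for all $A\in\C_m$ and all states $a$ of $A$.}\tag{L}\]
\end{lemma}

\begin{proof}
Call $t$ \emph{good} if $Q(A(T),a)=Q(A(T|t),a)$ for every tree scheme $T$ and every state $a$ over its root. Suppose that no $t$ is good. Let $J$ relate each state $(w,i,z)$ to $(w,i,c\$c)$. Let $P_n$ be the regular set of all states $(w,i,c_n)$ in which the first entry of $w$ is marked. That entry is the root of some tree scheme $T$, and every tree scheme occurs.

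Let $a$ be the state over the root with index $i$. By Lemma~\ref{lem:comp}, $(w,i,c_n)$ belongs to $\dia{J}X$ iff $Q(A(T),a)$ holds. If $n\notin H$, the same condition determines its membership in $X$. If $n\in H$, it belongs to $X$ iff $Q(A(T|t_n),a)$ holds. As $t_n$ is not good, $P_n$ meets the symmetric difference of $X$ and $\dia{J}X$ iff $n\in H$. This is a contradiction.

So let $t$ be good, and put $r=mt$. We may assume that $A$ is connected. Take $T$ as in Lemma~\ref{lem:scheme}, and obtain $T'$ by deleting from the labels all edges that have an end outside $\ball{r}{A,a}$. Then $T|t=T'|t$, and the component of $a$ in $A(T')$ is $\ball{r}{A,a}$. Applying goodness to $T$ and to $T'$ gives (L). \eop
\end{proof}

It is essential below that $r$ does not depend on the degrees of the states of $A$.

\begin{lemma}\label{lem:chain}
If {\rm(T1)} and {\rm(T2)} are decidable for $X$, then the following holds.
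\begin{description}
\item[\rm(C)] Let $A\in\C_m$ be connected, with a state $a$ and an edge $e$. Let $B$ be either $A$ itself or $A$ with $e$ deleted. For every $L$ there are $l,l'\geq L$ such that $Q(B[e;l,l'],(a,0))=Q(A,a)$.
\end{description}
\end{lemma}

\begin{proof}
Suppose that this fails for some $A,a,e,B$ and $L$. Present $A$ as in Lemma~\ref{lem:scheme} and make $e$ special, keeping it as an ordinary edge too if $B=A$. Let $w$ and $i$ be the code and the index of $a$. Let $P_n$ consist of the states $(w,i,k)$ such that $k$ is a key with peak in $E_n$, and both $g^L(k)$ and $g^{-L}(k)$ are defined. This is a regular set, computable from $n$.

Consider $(w,i,k)\in P_n$, and apply Lemma~\ref{lem:comp}. If $k$ is fixed, the value of $Q$ at this state is $Q(A,a)$. Otherwise it is $Q(B[e;l,l'],(a,0))$ for some $l,l'\geq L$, which by assumption is the opposite value. By Lemma~\ref{lem:key}, the value $Q(A,a)$ is thus taken on $P_n$ iff $n\in H$. So one of (T1) and (T2) is undecidable. \eop
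\end{proof}

The rest of the section is combinatorial. We assume (L) and (C), and show that $Q$ depends only on $r$-types.

\subsection{Eliminating cycles}

\begin{definition}
A \textbf{multimodel} $\mathbb{A}$ over a finite model $A$ is obtained by replacing each edge with a positive finite number of parallel copies. A \textbf{step} $\sigma$ is a copy of an $R$-edge traversed forwards, in direction $R$, or backwards, in direction $R^{-1}$. The opposite traversal of the same copy is $\sigma^{-1}$. A walk is \textbf{reduced} if no step $\sigma$ in it is immediately followed by $\sigma^{-1}$.

The \textbf{unravelling} $U_r(\mathbb{A},a)$ has as states the reduced walks from $a$ of length at most $r$, and is pointed at the empty walk. A walk $v$ has the valuation of its final state $\last(v)$. There is one edge for each pair of states $v,v\sigma$, making $v\sigma$ a neighbor of $v$ in the direction of $\sigma$.
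\end{definition}

The unravelling is a finite tree, so it belongs to $\C_m$. For $|v|<r$, the neighbors of $v$ correspond bijectively to the steps starting at $\last(v)$, with the same directions and final states. By induction on $n$ it follows that
\begin{equation}\label{eq:types}
\tp_n(v)=\tp_n(\last(v))\qquad\text{whenever } |v|+n\leq r,
\end{equation}
where the types are computed in $U_r(\mathbb{A},a)$ and in $A$, respectively.

\begin{lemma}\label{lem:unravel}
Assume {\rm(L)} and {\rm(C)}. For every multimodel $\mathbb{A}$ over a model $A\in\C_m$ and every state $a$, we have $Q(A,a)=Q(U_r(\mathbb{A},a))$.
\end{lemma}

\begin{proof}
We may assume that $A$ is connected. Call the reduced walks from $a$ of length at most $r+1$ \emph{short}. A \emph{collision} is a pair of distinct short walks with the same final state. We use induction on the number of collisions.

If there are none, then $\last$ is a bijection from $U_r(\mathbb{A},a)$ onto $\ball{r}{A,a}$ that preserves valuations and edges. It also reflects edges. Indeed, let $\sigma$ be a step from $\last(v)$ to $\last(v')$, where $|v|,|v'|\leq r$. The reduction of $v\sigma$ is a short walk ending at $\last(v')$, and so equals $v'$. Thus $\last$ is an isomorphism, and (L) applies.

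Otherwise, choose a minimal prefix-closed set $Z$ of short walks that contains a collision. Let $v\sigma$ be a longest walk in $Z$, and put $Z'=Z\setminus\{v\sigma\}$. Then $\last$ is injective on $Z'$, and $v\sigma$ collides with some $v'\in Z'$. No walk in $Z'$ uses $\sigma$ or $\sigma^{-1}$. For if $u\sigma\in Z'$, injectivity gives $u=v$, although $v\sigma\notin Z'$. If $u\sigma^{-1}\in Z'$, injectivity gives $u\sigma^{-1}=v$, although $v\sigma$ is reduced. So the edge copy $\hat e$ underlying $\sigma$ is traversed exactly once by $v\sigma$, and never by $v'$.

Let $e$ be the edge of $A$ of which $\hat e$ is a copy. Removing $\hat e$ from $\mathbb{A}$ leaves a multimodel $\mathbb{B}$ over a model $B$, which is either $A$ or $A$ with $e$ deleted. By (C), there are $l,l'\geq r+1$ such that $A'=B[e;l,l']$ satisfies $Q(A',(a,0))=Q(A,a)$. Let $\mathbb{A}'$ be the multimodel over $A'$ with the multiplicities of $\mathbb{B}$ in each copy of $B$, and with multiplicity $1$ on the connecting edges.

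Project $\mathbb{A}'$ onto $\mathbb{A}$, sending the connecting edges to $\hat e$. At each state outside the two extreme copies, the projection is bijective on steps. It therefore gives a bijection between the short walks from $(a,0)$ and those from $a$, and $U_r(\mathbb{A}',(a,0))\cong U_r(\mathbb{A},a)$. Collisions project to collisions. However, the lift of $v\sigma$ ends in copy $1$ or $-1$, whereas the lift of $v'$ ends in copy $0$. So $\mathbb{A}'$ has fewer collisions. Since $A'\in\C_m$, the inductive hypothesis completes the proof. \eop
\end{proof}

\subsection{Eliminating counting}

Lemma~\ref{lem:unravel} lets us multiply edges, but this is not the same as duplicating subtrees. Doubling an edge from $x$ to $y$ and unravelling gives $x$ two copies of $y$, and also gives each of them a second copy of $x$. We handle these side effects level by level, until they are pushed beyond depth $r$.

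\begin{proposition}\label{prop:types}
If {\rm(L)} and {\rm(C)} hold, then $Q$ is defined on $\C_m$ by a formula of \Kt.
\end{proposition}

\begin{proof}
By an \emph{$r$-tree} we mean a pointed model of the form $U_r(\mathbb{A},a)$. Let $x$ be a node at depth $j<r$ in an $r$-tree, and $y$ its neighbor in direction $D$. The \emph{kind} of $y$ at $x$ is the pair $(D,\tp_{r-j-1}(y))$. The tree is \emph{ample} if, at each node of depth less than $r$, every kind that occurs is the kind of at least two neighbors. In that case it is the kind of some child.

For $0\leq j\leq r$, write $T\equiv_j T'$ if there is a root-preserving isomorphism between the parts of $T$ and $T'$ of depth at most $j$ that preserves the $(r-j)$-types of the nodes at depth $j$. These types are computed in the whole trees.

\smallskip\noindent
\emph{Claim.} If $T$ and $T'$ are ample $r$-trees and $T\equiv_jT'$, then $Q(T)=Q(T')$.

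\smallskip
We use downward induction on $j$. For $j=r$ the trees are isomorphic. Let $j<r$, and consider corresponding nodes $x$ and $x'$ at depth $j$. They have the same $(r-j)$-type, so the same kinds occur among their neighbors. By ampleness, the same kinds occur among their children. We can therefore give positive multiplicities to the edges joining $x$ and $x'$ to their children so that each kind has the same total multiplicity at $x$ as at $x'$. Do this for all corresponding pairs at depth $j$, and give all other edges multiplicity $1$. Let $S$ and $S'$ be the depth-$r$ unravellings of the resulting multimodels from their roots. By Lemma~\ref{lem:unravel},
\[Q(S)=Q(T)\quad\text{and}\quad Q(S')=Q(T').\]

The edges between nodes of depth at most $j$ have multiplicity $1$, so reduced walks of length at most $j+1$ from the root only descend. Hence $S$ agrees with $T$ up to depth $j$, and its nodes at depth $j+1$ correspond to the copies of the edges between depths $j$ and $j+1$. By (\ref{eq:types}), each has the same kind as the child of which it is a copy. The same is true of $S'$, and our choice of multiplicities gives $S\equiv_{j+1}S'$.

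It remains to see that $S$, and likewise $S'$, is ample. Let $v$ be a node of $S$ at depth $i<r$. The node $\last(v)$ has depth $i'\leq i$ in $T$. A neighbor $u$ of $v$ corresponds to a step from $\last(v)$ to some node $y$. Since $T$ is ample, $\last(v)$ has another neighbor $y'$ in the same direction and with the same $(r-i'-1)$-type, hence with the same $(r-i-1)$-type. A step to $y'$ gives a neighbor $u'\neq u$ of $v$. As $|u|,|u'|\leq i+1$, equation (\ref{eq:types}) shows that $u$ and $u'$ have the same kind. The inductive hypothesis now gives $Q(S)=Q(S')$, proving the claim.

\smallskip
Finally, let $(A,a)$ and $(A',a')$ in $\C_m$ have the same $r$-type. Give every edge multiplicity $2$ and unravel both models to depth $r$. By (\ref{eq:types}), the resulting trees are ample and are related by $\equiv_0$. Lemma~\ref{lem:unravel} and the claim yield $Q(A,a)=Q(A',a')$. So $Q$ is defined by a finite disjunction of formulae describing $r$-types. \eop
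\end{proof}

\section{Maximality of \Kt{} in rational Kripke models}\label{sec:main}

\begin{theorem}\label{thm:fixed}
Let $m\geq1$. The components of the rational Kripke model $\W_m$ are, up to isomorphism, the finite connected models with blocks of at most $m+1$ states. For every set $X$ of states of $\W_m$ that is invariant under automorphisms, the following are equivalent:
\begin{enumerate}
\item $X=\sem{\varphi}_{\W_m}$ for some formula $\varphi$ of \Kt;
\item $X$ is regular;
\item $X$ is testable.
\end{enumerate}
\end{theorem}

\begin{proof}
The components are described in Lemma~\ref{lem:comp}. Proposition~\ref{prop:BG} gives $1\Rightarrow2$, and $2\Rightarrow3$ was noted after Definition~\ref{def:test}. Lemmas~\ref{lem:local} and~\ref{lem:chain} and Proposition~\ref{prop:types} give $3\Rightarrow1$. \eop
\end{proof}

The defining formula does not in fact depend on $m$.

\begin{lemma}\label{lem:uniform}
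Two formulae of \Kt{} that agree on $\C_1$ are logically equivalent. Consequently, a state property that is \Kt-definable on each $\C_m$ is defined on all finite models by a single formula of \Kt.
\end{lemma}

\begin{proof}
Every satisfiable formula of \Kt{} has a finite model \cite{GO}, and so, by (\ref{eq:types}), a finite tree model. This proves the first assertion. The second follows since $\C_1\subseteq\C_m$ for all $m$. \eop
\end{proof}

\begin{theorem}\label{thm:main}
For every state property $Q$ in a finite signature, the following are equivalent:
\begin{enumerate}
\item there is a formula $\varphi$ of \Kt{} with $\sem{Q}_\M=\sem{\varphi}_\M$ for every finitary rational model $\M$;
\item $\sem{Q}_\M$ is regular for every finitary rational model $\M$;
\item $\sem{Q}_\M$ is testable for every finitary rational model $\M$.
\end{enumerate}
If regularity or testability is assumed only in the models $\W_m$, then a single formula of \Kt{} defines $Q$ in all models whose components are finite.
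\end{theorem}

\begin{proof}
As before, $1\Rightarrow2\Rightarrow3$. The set $\sem{Q}_{\W_m}$ is invariant under automorphisms, so the last assertion follows from Theorem~\ref{thm:fixed} and Lemma~\ref{lem:uniform}.

Assume 3, and let $\varphi$ be the formula given by the last assertion. Suppose that $Q$ and $\varphi$ disagree at a state $u$ of a locally finite automatic model $\M$. We shall decide $H$.

By the pumping lemma for locally finite automatic relations \cite{KN}, there is a bound $d$ on the difference in length between neighboring states of $\M$. For $|\delta|\leq d$, the relation
\[R_\delta=\{(v,v')\in R\mid |v'|-|v|=\delta\}\]
is automatic. Define a model $\mathcal{N}$ whose states are the pairs $(v,x)$, written as words $vx$ over disjoint alphabets, with $v$ a state of $\M$ and $x\in\Gamma^*$. The valuation is inherited from $v$. There is an $R$-edge from $(v,x)$ to $(v',h^\delta(x))$ whenever $vR_\delta v'$ and $h^\delta(x)$ is defined. These relations are rational, and they change length by at most $3d$. A rational relation with bounded length difference is automatic \cite{FS}, so $\mathcal{N}$ is automatic and locally finite. Applying (T1) to singletons, we see that membership in $\sem{Q}_{\mathcal{N}}$ is decidable.

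Fix $n$. Since $h$ is injective, the set of states of the form $(v,h^{|v|}(c_n))$ is closed under edges in both directions. If $n\notin H$, it forms a copy of $\M$. If $n\in H$, it forms a copy of the finite submodel of $\M$ on the words of length at most $t_n$.

Let $\rho$ be the modal rank of $\varphi$, and let $t^*$ bound the lengths of the words in the finite set $\ball{\rho}{\M,u}$. Given $n$, first try to compute $h^{t^*}(c_n)$. If it is undefined, then $n\in H$. Otherwise, evaluate $Q$ at the state $(u,h^{|u|}(c_n))$ of $\mathcal{N}$. If $n\notin H$, the result is $Q(\M,u)$. If $n\in H$, this state has a finite component, so the result is the value of $\varphi$ there. Since $t_n\geq t^*$, that is the value of $\varphi$ at $u$ in $\M$. The two results differ, so $H$ is decidable, a contradiction. \eop
\end{proof}

There is a corresponding result for properties that only look forward. Its proof saturates the predecessors of every state, an idea also described in \cite{OttoNote}.

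\begin{corollary}\label{cor:forward}
Suppose that $Q$ satisfies the conditions of Theorem~\ref{thm:main} and that, for finite $A$, the value $Q(A,a)$ depends only on the submodel reachable from $a$ by forward steps. Then $\varphi$ can be chosen in $\mathbf{K}$.
\end{corollary}

\begin{proof}
Let $r$ be the modal rank of $\varphi$, and choose a finite pointed model $(B,b)$ for each $r$-type. For a finite model $A$, form $A^+$ by adding, for each state $x$ of $A$, each $R$ and each chosen $(B,b)$, a fresh copy of $B$ and an $R$-edge from $b$ to $x$. Then $Q(A,x)=Q(A^+,x)$.

We show by induction on $n\leq r$ that states $x$ of $A$ and $x'$ of $A'$ that agree on the $\mathbf{K}$-formulae of rank at most $n$ have the same $n$-type in $A^+$ and $A'^+$. The case $n=0$ is clear. For $n>0$, successors are matched by the inductive hypothesis. Let $y$ be an $R$-predecessor of $x$ in $A^+$, and let $(B,b)$ have the $r$-type of $y$. In $B$, the state $b$ has an $R$-successor with the $(n-1)$-type of $x$, which by induction is that of $x'$ in $A'^+$. So attaching $B$ to $x'$ by an $R$-edge changes no $k$-type in $B$ for $k\leq n$, as one sees by induction on $k$. The attached copy of $b$ therefore matches $y$. The other direction is symmetric.

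Hence $Q$ is defined on finite models by a formula of $\mathbf{K}$, which is equivalent to $\varphi$ by Lemma~\ref{lem:uniform}. \eop
\end{proof}

\section{Model checking extensions of \Kt{} on rational models}\label{sec:ext}

\subsection{Hybrid and first-order extensions}

It was shown in \cite{BG} that the hybrid tense logic $\mathbf{H}_t$, which adds nominals to \Kt, defines only regular sets. In $\W_m$ it exhausts the regular sets definable with parameters in any logic.

\begin{corollary}
Let $X$ be a set of states of $\W_m$ that is invariant under all automorphisms fixing a given finite set of states pointwise. Then $X$ is regular iff it is defined by a formula of $\mathbf{H}_t$, for some denotations of the nominals.
\end{corollary}

\begin{proof}
Let $Z$ be the union of the components of the given states; it is finite. Let $X'$ consist of all states whose pointed components are isomorphic to that of some state in $X\setminus Z$. Then $X'$ is invariant under all automorphisms, and it agrees with $X$ outside $Z$. If $X$ is regular, then so is $X'$, which is therefore \Kt-definable by Theorem~\ref{thm:fixed}. Nominals for the states of $Z$ take care of the difference. The converse follows from Proposition~\ref{prop:BG}. \eop
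\end{proof}

For properties of finite radius the auxiliary relation $J$ is not needed, and the conclusion extends to all locally finite models.

\begin{corollary}\label{cor:radius}
For a state property $Q$ of finite radius, exactly one of the following holds:
\begin{enumerate}
\item a formula of \Kt{} defines $Q$ in all locally finite models;
\item for some $m$, one of {\rm(T1)} and {\rm(T2)} is undecidable for $\sem{Q}_{\W_m}$, and in particular this set is not regular.
\end{enumerate}
\end{corollary}

\begin{proof}
The cases exclude each other by Proposition~\ref{prop:BG}. If the second fails, then (L) and (C) hold for every $m$. By Proposition~\ref{prop:types} and Lemma~\ref{lem:uniform}, some formula $\varphi$ defines $Q$ on finite models. In a locally finite model, both $Q$ and $\varphi$ are determined by a sufficiently large finite neighborhood. \eop
\end{proof}

This dichotomy applies to every sentence of the binder language $\mathbf{H}_t(@,\downarrow)$ without nominals, and so extends the undecidability result for ${\downarrow}x.\dia{R}x$ in \cite{BG}. It also applies to every first-order formula $\psi(x)$ that is invariant under disjoint unions, since such formulae have finite radius \cite{Otto04}.

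\subsection{Counting modalities}

Let $\Diamond^{\geq k}$, $\Diamond^{\leq k}$, $\Diamond^{k}$ and $\Diamond^\infty$ assert the existence of at least $k$, at most $k$, exactly $k$, and infinitely many successors satisfying a formula. It was asked in \cite{BG} whether these modalities preserve regularity and admit global model checking.

\begin{proposition}
Let $\psi$ be $\Diamond^{\geq k+1}\top$, $\Diamond^{\leq k}\top$ or $\Diamond^{k}\top$, with $k\geq1$. Its extension in $\W_1$ is not regular, and one of {\rm(T1)} and {\rm(T2)} is undecidable for it. In contrast, $\Diamond^\infty$ effectively preserves regularity in every rational Kripke model.
\end{proposition}

\begin{proof}
The formula $\psi$ has radius $1$. It is not \Kt-definable on $\C_1$, because the centers of all stars with at least one outgoing edge, no incoming edges and empty valuation have the same types. So Lemma~\ref{lem:chain} and Proposition~\ref{prop:types} give the first claim.

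For the second, take a transducer for the restriction of $R$ to targets in a given regular set. By pumping, a word $u$ has infinitely many outputs iff some accepting run with input $u$ visits a state lying on a cycle with empty input and non-empty output. This is an effectively regular condition on $u$. \eop
\end{proof}

Although $\W_1$ is a forest, its edges may be oriented arbitrarily. There is thus no conflict with the theorem of Carayol and Morvan \cite{CM} that rational trees, directed away from the root, have decidable first-order theories.

\subsection{Fixed point extensions}

For the $\mu$-calculus with converse, and hence for CTL and for PDL with converse, no restriction on the models remains.

\begin{corollary}
A sentence $\psi$ of the modal $\mu$-calculus with converse has a regular extension in every rational Kripke model iff it is logically equivalent to a formula of \Kt.
\end{corollary}

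\begin{proof}
One direction is Proposition~\ref{prop:BG}. For the other, let $\varphi$ be given by Theorem~\ref{thm:main}, and suppose that $\neg(\psi\leftrightarrow\varphi)$ is satisfiable. By \cite{Vardi}, it has a tree model of bounded branching, and such models, with the direction of each edge recorded at its lower end, are recognized by a tree automaton. By Rabin's theorem \cite{Rabin}, this automaton accepts a regular tree. With the usual addresses as states, a regular tree gives a locally finite automatic model. This contradicts the choice of $\varphi$. \eop
\end{proof}

For sentences without converse, Corollary~\ref{cor:forward} turns the condition into equivalence with a formula of $\mathbf{K}$. That is decidable by a theorem of Otto \cite{Otto99}, so one can decide whether such a sentence defines a regular set in every rational model.

\subsection{Arbitrary extensions}

By an \emph{abstract extension} of \Kt{} we mean a logic with the following features. Each formula has a finite signature and defines a state property, which ignores any further symbols of a model. The formulae include the propositional variables, and are closed under the boolean connectives and the tense modalities of every relation symbol.

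\begin{corollary}
Let $\mathcal{L}$ be an abstract extension of \Kt{} for which satisfiability of a formula in a given rational Kripke model is decidable. Then every formula of $\mathcal{L}$ is equivalent to a formula of \Kt{} over finitary rational models, and in particular over finite models.
\end{corollary}

\begin{proof}
Let $\psi$ be a formula of $\mathcal{L}$, and let $s$ and $J$ be fresh symbols. The three tests for its extension are satisfiability checks for the $\mathcal{L}$-formulae $s\wedge\psi$, $s\wedge\neg\psi$ and $s\wedge\neg(\psi\leftrightarrow\dia{J}\psi)$. Apply Theorem~\ref{thm:main}. \eop
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have shown that, for state properties of finitary rational models, regularity, testability and definability in \Kt{} coincide. The hypotheses cannot simply be dropped. If regularity is required only in automatic models, then every first-order state property qualifies. If invariance under disjoint unions is given up, then the universal modality is a counterexample to Theorem~\ref{thm:main}. And if the theorem is stated for all rational models, then $\Diamond^\infty\top$ is a counterexample, since it is satisfiable in a rational model but false in all finite ones.

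Two questions remain. We do not know whether Theorem~\ref{thm:main} holds with `locally finite' in place of `finitary'. It does for properties of finite radius and for the $\mu$-calculus, but our general argument ties a clock to the length of the current word, which requires a bound on the change of length along an edge. It would also be interesting to describe the operators that, like $\Diamond^\infty$, preserve regularity and differ from tense formulae only in the presence of infinite branching.

\begin{thebibliography}{99}

\bibitem{Barany} B\'ar\'any, V.: Invariants of automatic presentations and semi-synchronous transductions. In: STACS 2006. LNCS 3884, Springer (2006)

\bibitem{BG} Bekker, W., Goranko, V.: Symbolic model checking of tense logics on rational Kripke models. arXiv:0810.5516 (2008)

\bibitem{Bennett} Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Develop. 17, 525--532 (1973)

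\bibitem{vB} van Benthem, J.: A new modal Lindstr\"om theorem. Logica Universalis 1, 125--138 (2007)

\bibitem{BCV} van Benthem, J., ten Cate, B., V\"a\"an\"anen, J.: Lindstr\"om theorems for fragments of first-order logic. Log. Methods Comput. Sci. 5(3) (2009)

\bibitem{Berstel} Berstel, J.: Transductions and Context-Free Languages. Teubner (1979)

\bibitem{BlG} Blumensath, A., Gr\"adel, E.: Finite presentations of infinite structures: automata and interpretations. Theory Comput. Syst. 37, 641--674 (2004)

\bibitem{BJNT} Bouajjani, A., Jonsson, B., Nilsson, M., Touili, T.: Regular model checking. In: CAV 2000. LNCS 1855, Springer (2000)

\bibitem{CM} Carayol, A., Morvan, C.: On rational trees. In: CSL 2006. LNCS 4207, Springer (2006)

\bibitem{FS} Frougny, C., Sakarovitch, J.: Synchronized rational relations of finite and infinite words. Theoret. Comput. Sci. 108, 45--82 (1993)

\bibitem{GO} Goranko, V., Otto, M.: Model theory of modal logic. In: Handbook of Modal Logic, pp. 249--329. Elsevier (2007)

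\bibitem{Johnson} Johnson, J.H.: Rational equivalence relations. Theoret. Comput. Sci. 47, 39--60 (1986)

\bibitem{Kesten} Kesten, Y., Maler, O., Marcus, M., Pnueli, A., Shahar, E.: Symbolic model checking with rich assertional languages. Theoret. Comput. Sci. 256, 93--112 (2001)

\bibitem{KN} Khoussainov, B., Nerode, A.: Automatic presentations of structures. In: Logic and Computational Complexity. LNCS 960, Springer (1995)

\bibitem{KRS} Khoussainov, B., Rubin, S., Stephan, F.: Definability and regularity in automatic structures. In: STACS 2004. LNCS 2996, Springer (2004)

\bibitem{Lindstrom} Lindstr\"om, P.: On extensions of elementary logic. Theoria 35, 1--11 (1969)

\bibitem{Morvan} Morvan, C.: On rational graphs. In: FoSSaCS 2000. LNCS 1784, Springer (2000)

\bibitem{Otto99} Otto, M.: Eliminating recursion in the $\mu$-calculus. In: STACS 1999. LNCS 1563, Springer (1999)

\bibitem{Otto04} Otto, M.: Modal and guarded characterisation theorems over finite transition systems. Ann. Pure Appl. Logic 130, 173--205 (2004)

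\bibitem{OttoNote} Otto, M.: Graded modal logic and counting bisimulation. arXiv:1910.00039 (2019, revised 2026)

\bibitem{Rabin} Rabin, M.O.: Automata on Infinite Objects and Church's Problem. American Mathematical Society (1972)

\bibitem{deRijke} de Rijke, M.: A Lindstr\"om theorem for modal logic. In: Modal Logic and Process Algebra. CSLI Publications (1995)

\bibitem{Rosen} Rosen, E.: Modal logic over finite structures. J. Logic Lang. Inform. 6, 427--439 (1997)

\bibitem{Rubin} Rubin, S.: Automata presenting structures: a survey of the finite string case. Bull. Symbolic Logic 14, 169--209 (2008)

\bibitem{Thomas} Thomas, W.: Constructing infinite graphs with a decidable MSO-theory. In: MFCS 2003. LNCS 2747, Springer (2003)

\bibitem{To} To, A.W.: Model checking FO(R) over one-counter processes and beyond. In: CSL 2009. LNCS 5771, Springer (2009)

\bibitem{Vardi} Vardi, M.Y.: Reasoning about the past with two-way automata. In: ICALP 1998. LNCS 1443, Springer (1998)

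\end{thebibliography}

\end{document}
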